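# Rigidity of Hessian-dependent preconditioners in primal-dual damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which state-dependent preconditioners can be used in the primal-dual damping (PDD) method without a lower bound on the damping. We first let the primal preconditioner be any $\mathcal C^1$ function of the position and the Hessian that is nondegenerate at zero Hessian. In dimension $d\ge2$, the dynamics converges for all strongly convex objectives and all dampings exactly when the inverse preconditioner is either a Levenberg–Marquardt matrix $s\nabla^2f+K$ with constant coefficients or a Killing tensor. Both families converge at the accelerated rate. Every other choice has periodic orbits on nearly quadratic objectives, for all small dampings, both in continuous time and for all small stepsizes. We then classify pairs of primal and dual preconditioners that are spectral functions of the Hessian, apart from those of exact Newton type. In particular, the unpreconditioned primal-dual hybrid gradient flow can cycle for every value of the dual regularization.

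## 1 Introduction

Momentum and preconditioning are the two standard remedies for ill-conditioning in optimization. Momentum appears in the heavy ball method (Polyak, 1964), in Nesterov's method (Nesterov, 1983), and in Hessian-driven damping (Alvarez et al., 2002; Attouch et al., 2020). With a constant preconditioner, the corresponding differential equations converge on strongly convex objectives for every positive friction. This matters because acceleration requires a friction as small as the lowest frequency of the problem.

Many useful preconditioners, however, change with the iterate. Zuo, Osher and Li (2023) obtained a momentum method with two such preconditioners by applying the primal-dual hybrid gradient (PDHG) method (Chambolle and Pock, 2011) to
$$\inf_x\sup_p\ \nabla f(x)\cdot p-\tfrac\varepsilon2|p|^2 .$$
Their primal-dual damping (PDD) algorithm is
$$p^{n+1}=p^n+\tau A\big(\nabla f(x^n)-\varepsilon p^{n+1}\big),\qquad x^{n+1}=x^n-\tau C\big(p^{n+1}+\omega(p^{n+1}-p^n)\big).\tag{1.1}$$
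The matrices $A$ and $C=B\nabla^2f$ are evaluated at $x^n$, and we have absorbed the ratio of the two stepsizes into $A$. We write $\omega=1+\gamma/\tau$, so that $\gamma=0$ is the usual PDHG extrapolation. The limit $\tau\to0$ is
$$\dot p=A\big(\nabla f(x)-\varepsilon p\big),\qquad \dot x=-C\,(p+\gamma\dot p).\tag{1.2}$$
Their convergence theorem for variable preconditioners needs substantial damping: with scalar $A$, its tuning has $\frac12\le\varepsilon\gamma A<1$.

In this paper, we ask which preconditioners need no such restriction. We regard a preconditioner as a rule $C(x,H)$, evaluated at $H=\nabla^2f(x)$, that must work for every objective.

**Theorem 1.1 (Informal).** *Let $d\ge2$.*

*(a) Let $A=I$, and let $C(x,H)$ be $\mathcal C^1$ and positive definite up to $H=0$. Then (1.2) converges for all strongly convex $f$ and all $\varepsilon>0$, $\gamma\ge0$ if and only if one of the following holds:*

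- *$C^{-1}=sH+K$ with constants $s\ge0$ and $K\succ0$;*
- *$C^{-1}=K(x)$ with $\partial_iK_{jk}+\partial_jK_{ki}+\partial_kK_{ij}=0$.*

*Both families achieve the accelerated rate.*

*(b) Let $A=a(H)$ and $C=c(H)$ for scalar functions $a,c$, with $\lambda a(\lambda)c(\lambda)$ constant on no interval. Then (1.2) with $\gamma=0$ converges for all strongly convex $f$ and all $\varepsilon>0$ if and only if $a/c$ is affine.*

*In all the remaining cases of (a) and (b), both (1.2) and (1.1) have periodic orbits on nearly quadratic objectives. Precise statements are in Theorems 4.7 and 4.8.*

The closest convergence results are Theorem 3.3 of Zuo, Osher and Li (2023) and its extension to nonlinear equations by Liu et al. (2024). They give sufficient conditions on $\varepsilon$ and $\gamma$ in terms of spectral bounds. Castera et al. (2024) study inertial dynamics with a time-dependent scalar mass and compare them with Levenberg–Marquardt dynamics. We are not aware of an earlier necessary condition on the preconditioner.

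Cycles of the heavy ball iteration were found by Lessard, Recht and Packard (2016), and Goujaud, Taylor and Dieuleveut (2025) used cycles to rule out its acceleration. As in the latter work, our objective depends on the parameters of the method. Their cycles come from discretizing a convergent differential equation. Ours are present in the differential equation itself.

Our work is also related to mechanics. Rauch-Wojciechowski, Marciniak and Lundmark (1999) showed that their quasi-Lagrangian equations conserve a prescribed quadratic energy exactly when its matrix is a Killing tensor. We use the same cancellation to prove convergence. Our converse assumes nothing about the existence or form of a Lyapunov function. It adapts the method of Melnikov (1963) and the adjoint test for controllability, with the objective as the control. The main difficulty is that a change of objective moves the force and the preconditioner together.

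Section 2 sets up the problem. Section 3 proves convergence, and Section 4 constructs the periodic orbits. Section 5 applies the classification to common preconditioners, and Section 6 discusses its limits.

## 2 Primal-dual damping with state-dependent preconditioners

### 2.1 Stability and cycles

Throughout, $d\ge2$. Let $\mathcal F$ be the class of $f\in\mathcal C^\infty(\mathbb R^d)$ with $mI\preceq\nabla^2f\preceq MI$ for some $0<m\le M$. The minimizer of $f$ is $x^*$.

Let $\mathbb S_{++}$ be the cone of positive definite symmetric matrices. A *preconditioner* is a $\mathcal C^1$ map $\mathbb R^d\times\mathbb S_{++}\to\mathbb S_{++}$. It is *regular* if it extends, as a $\mathcal C^1$ map with positive definite values, to a neighborhood of $\mathbb R^d\times\{0\}$.

**Definition 2.1.** A pair $(A,C)$ of preconditioners is *unconditionally stable* if, for all $f\in\mathcal F$, $\varepsilon>0$ and $\gamma\ge0$, every solution of (1.2) exists for $t\ge0$ and tends to $(x^*,0)$.

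The pair *cycles at* $(x_0,H_0)$ if for every $\delta>0$ there is $\varepsilon_0>0$ such that the following hold for all $\varepsilon\in(0,\varepsilon_0]$ and $\gamma\in[0,\varepsilon_0]$.

1. For some $f\in\mathcal F$ with $\sup\|\nabla^2f-H_0\|\le\delta$, system (1.2) has a nonconstant periodic orbit on which $|x-x_0|\le\delta$.
2. For every sufficiently small $\tau>0$, the same is true of (1.1), with $f$ depending on $\tau$.

The pair *cycles* if it cycles at some point. When $A=I$, we apply these terms to $C$.

### 2.2 PDD dynamics with a scalar dual preconditioner

A constant scalar $A$ can be normalized to $1$ by rescaling $t$ and $p$, which multiplies $\varepsilon$ and $\gamma$ by $\sqrt A$. So let $A=I$, and write
$$G=C^{-1},\qquad g=\nabla f(x),\qquad v=\dot x,\qquad q=p+\gamma\dot p=-Gv.$$
Since $\dot q=g+\gamma\dot g-\varepsilon q$, we have
$$\frac{d}{dt}(Gv)+\varepsilon Gv+\gamma Hv+g=0.\tag{2.1}$$
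Both (1.1) and (1.2) are invariant under linear changes of coordinates, with $p$ transforming as a gradient and $G$ as a Hessian.

A field $K(x)$ of symmetric matrices is a *Killing tensor* if
$$v\cdot K'(x)[v]\,v=0\quad\text{for all }x,v.\tag{2.2}$$
Equivalently, $v\cdot K(x+tv)v$ does not depend on $t$. Polarizing (2.2) gives the equations in Theorem 1.1. Killing tensors of Euclidean space are polynomials of degree at most two (Thompson, 1986).

**Example 2.2.** Let $d=2$, let $J$ be the rotation by $\pi/2$, and let $G=I+ww^T$. For $w=Jx$ this is a Killing tensor. For $w=Jx-x$ it is not, and
$$x(t)=(\cos2t,\sin2t),\qquad p=2x-4Jx$$
solves (1.2) with $f=5|x|^2$, $\varepsilon=1$ and $\gamma=0$.

## 3 Lyapunov analysis

### 3.1 Continuous time

**Theorem 3.1.** *Let $A=I$ and $G=sH+K(x)$ with $K\succ0$. Suppose that either $s\ge0$ and $K$ are constant, or $s=0$ and $K$ is a Killing tensor. Let $f\in\mathcal F$, and let $\mu>0$ satisfy*
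$$\nabla^2f(x)\succeq\mu\,G(x,\nabla^2f(x))\ \text{ for all }x,\qquad\text{or}\qquad \nabla^2f(x)\succeq\mu\,G(x^*,\nabla^2f(x))\ \text{ for all }x.$$
*Then*
$$f(x(t))-f(x^*)\le2E_0e^{-\alpha t},\qquad \alpha=\min\Big\{\frac\varepsilon2,\frac{\mu}{4\varepsilon},\frac1{2\gamma}\Big\},$$
*where $E_0$ is the initial value of $g\cdot(x-x^*)+s\,g\cdot K^{-1}g+q\cdot K^{-1}q$. Moreover, $C$ is unconditionally stable.*

For $\varepsilon=\sqrt\mu$ and $\gamma\le2/\sqrt\mu$ we get $\alpha=\sqrt\mu/4$. This is the order that Zuo, Osher and Li (2023, Theorem 2.6) obtain for quadratic objectives and constant preconditioners.

*Proof.* First let $s=0$. We adapt the usual heavy ball Lyapunov function (Siegel, 2019; Attouch et al., 2020). Put
$$u=x-x^*,\qquad \Delta=f(x)-f(x^*),\qquad D=g\cdot u-\Delta,$$
and let $\langle\cdot,\cdot\rangle_K$ be the inner product given by $K(x)$. By (2.2), $u\cdot K(x^*+tu)u=|u|_K^2$ for all $t$. Taylor's formula therefore gives $\Delta,D\ge\frac\mu2|u|_K^2$ under either hypothesis on $\mu$.

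Define
$$V=\Delta+\tfrac12|v|_K^2+\alpha\langle u,v\rangle_K+\alpha\gamma D.$$
Since $\alpha^2\le\mu/8$, we have $\alpha|\langle u,v\rangle_K|\le\frac14(\Delta+|v|_K^2)$. Hence $\frac34\Delta\le V\le\frac54(g\cdot u+|v|_K^2)$.

By (2.2), $\frac{d}{dt}\frac12|v|_K^2=v\cdot\frac d{dt}(Kv)$. Using (2.1) and $\dot D=u\cdot Hv$, we obtain
$$\begin{aligned}\dot V+\alpha V&=-(\varepsilon-\tfrac32\alpha)|v|_K^2-\gamma\, v\cdot Hv-\alpha(\varepsilon-\alpha)\langle u,v\rangle_K-\alpha(1-\alpha\gamma)D\\&\le-\tfrac\varepsilon4|v|_K^2+\alpha\varepsilon|u|_K|v|_K-\tfrac{\alpha\mu}4|u|_K^2\le0.\end{aligned}$$
The last step uses $4\alpha\varepsilon\le\mu$. This proves the estimate for $s=0$.

Now let $s>0$, in coordinates where $K=I$. We use the Minty variable $y=x+s\nabla f(x)$, as Attouch and Svaiter (2011) do for first-order Levenberg–Marquardt dynamics. The map $x\mapsto y$ is a diffeomorphism. The Moreau envelope $\tilde f(y)=f(x)+\frac s2|g|^2$ satisfies
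$$\nabla\tilde f(y)=g,\qquad \nabla^2\tilde f(y)=H(I+sH)^{-1}\succeq\mu I.$$
Also $\dot y=Gv=-q$. Thus $(y,p)$ solves (1.2) for $\tilde f$ with $A=C=I$. The first case applies, and $\tilde f(y)\ge f(x)$, with the same minimizer and minimum.

In both cases $x$ stays bounded, so solutions are global. The second hypothesis always holds for some $\mu>0$. Hence $x\to x^*$, and $\dot p=g-\varepsilon p$ gives $p\to0$. ∎

**Proposition 3.2.** *Let $A=a(H)$ and $C=c(H)$, where $a(\lambda)=(s_0+s_1\lambda)c(\lambda)$ with $s_0,s_1\ge0$ not both zero. Let $f\in\mathcal F$, $\varepsilon>0$ and $\gamma\ge0$ satisfy $\gamma\varepsilon\,a(\nabla^2f)\prec4I$ everywhere. Then all solutions of (1.2) tend to $(x^*,0)$.*

*Proof.* The function
$$V=s_0\big(f-f(x^*)\big)+\tfrac{s_1}2|g|^2+\tfrac12|p|^2\tag{3.1}$$
has compact sublevel sets. Since $(s_0I+s_1H)C=A$,
$$\dot V=-g\cdot A(p+\gamma\dot p)+p\cdot\dot p=-\gamma\big|A(g-\tfrac\varepsilon2p)\big|^2-\varepsilon\,p\cdot A\big(I-\tfrac{\gamma\varepsilon}4A\big)p.$$
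On an invariant subset of $\{\dot V=0\}$ we have $p=0$, and hence $g=0$. LaSalle's principle completes the proof. ∎

For $(s_0,s_1)=(1,0)$, (3.1) is the mechanical energy. For $(0,1)$, it is the functional $\mathcal I$ of Zuo, Osher and Li.

### 3.2 Discrete time

**Corollary 3.3.** *In the setting of Theorem 3.1, fix $f,\varepsilon,\gamma$ and a bounded set of initial data. Then (1.1) converges linearly for all small $\tau$.*

*Proof.* Put $z=(x-x^*,p)$ and $W=V+\kappa|p|^2$, with $V$ from the proof of Theorem 3.1. We have $\frac d{dt}|p|^2\le-\varepsilon|p|^2+|g|^2/\varepsilon$ and $|g|^2=O(V)$. So $\dot W\le-\frac\alpha2W$ for small $\kappa>0$.

The function $W$ is smooth, vanishes at $z=0$, and dominates a positive multiple of $|z|^2$. On bounded sets, one step of (1.1) is $z\mapsto z+\tau\dot z+O(\tau^2|z|)$. Hence $W^{n+1}\le(1-\frac\alpha2\tau+O(\tau^2))W^n$ on any fixed sublevel set. ∎

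## 4 Periodic orbit analysis

We first reduce the existence of cycles to the surjectivity of a linear map. We then compute the annihilator of its range, and show that a nonzero annihilator forces the structure found in Section 3.

### 4.1 A closing lemma

Fix $x_0$. For $r\ne0$, put $x=x_0+r\xi$ and $f(x)=r^2F(\xi)$, and replace $p$ by $rp$. Then $\nabla^2f=\nabla^2F$, and (1.2) becomes
$$\dot p=A\big(\nabla F(\xi)-\varepsilon p\big),\qquad\dot\xi=-C\,(p+\gamma\dot p),\tag{4.1}$$
with $A,C$ evaluated at $(x_0+r\xi,\nabla^2F(\xi))$. Algorithm (1.1) rescales in the same way. System (4.1) also makes sense for $r=0$.

Let $Z=(\xi,p)$ be a nonconstant $T$-periodic solution for some $F=F_0\in\mathcal F$ and $r=\varepsilon=\gamma=0$. For $\psi\in\mathcal C_c^\infty(\mathbb R^d)$, solve (4.1) from $Z(0)$ with $F=F_0+\psi$ and $\varepsilon=\gamma=0$. Let $R(\psi,r)\in\mathbb R^{2d}$ be the value at time $T$ minus $Z(0)$. The map $R$ is $\mathcal C^1$ near the origin of each finite-dimensional parameter space. Its derivatives below are taken at $(0,0)$.

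**Lemma 4.1.** *Suppose that either*

*(i) $\partial_\psi R$ is onto, or*

*(ii) $\partial_{(\psi,r)}R$ is onto and the frozen pair $(A(x_0,\cdot),C(x_0,\cdot))$ is unconditionally stable.*

*Then the requirement for cycling at $(x_0,H_0)$ holds for every $\delta>\sup\|\nabla^2F_0-H_0\|$.*

*Proof.* Choose a $2d$-dimensional space of parameters $(\psi,r)$ on which the derivative of $R$ is invertible, with $r=0$ in case (i). On a small closed ball $U$ in this space, $R$ has no boundary zeros and has Brouwer degree $\pm1$. Take $U$ so small that $F_0+\psi\in\mathcal F$, the bounds involving $\delta$ hold strictly, and all the trajectories are close to $Z$ and hence nonconstant.

Every continuous map uniformly close to $R$ on $U$ has a zero. In case (i), first replace $r=0$ by a fixed small $r>0$. In both cases, continuous dependence then shows that the return defect has a zero in $U$ for all small $\varepsilon>0$ and $\gamma\ge0$. In case (ii) every such zero has $r\ne0$, because the damped frozen system has no nonconstant periodic orbit. Undoing the scaling gives a cycle of (1.2).

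Now fix $\varepsilon,\gamma$. Algorithm (1.1) is a consistent one-step scheme for a $\mathcal C^1$ vector field. Its return defect after $\lfloor T/\tau\rfloor$ steps therefore converges uniformly on $U$ to that of the flow. So it has a zero for all small $\tau$. As $\tau\to0$, these zeros accumulate only at zeros for the flow, so they too have $r\neq0$. ∎

### 4.2 Quadratic objectives

Let $F_0=\frac12\xi\cdot H_0\xi$. Suppose that $H_0$, $A_0=A(x_0,H_0)$ and $C_0=C(x_0,H_0)$ are diagonal, and put
$$\Omega^2=C_0A_0H_0=\operatorname{diag}(\nu_i^2).$$
The unperturbed equation is $\ddot\xi+\Omega^2\xi=0$. Write $v=\dot\xi$, and let $A'[N]$, $C'[N]$ denote derivatives in $H$ at $(x_0,H_0)$.

Each linear functional on $\mathbb R^{2d}$ has the form
$$(\delta\xi,\delta p)\mapsto\dot y(T)\cdot(C_0A_0)^{-1}\delta\xi+y(T)\cdot A_0^{-1}\delta p\tag{4.2}$$
for a unique solution $y$ of $\ddot y+\Omega^2y=0$.

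**Lemma 4.2.** *Let $\xi$ be a $T$-periodic solution with*
$$v(0)\neq0,\qquad \xi(t)\ne\xi(0)\ \text{ for }0<t<T.\tag{4.3}$$
*Suppose that (4.2) annihilates the range of $\partial_\psi R$. Then there are constants $\theta\in\mathbb R$ and $k\in\mathbb R^d$ such that $w=\theta\xi+\Omega^{-2}\dot y+k$ satisfies*
$$\dot y\cdot(C_0A_0)^{-1}C'[N]C_0^{-1}v+y\cdot A_0^{-1}A'[N]H_0\xi+w\cdot Nv=0\tag{4.4}$$
*for all $t$ and all symmetric $N$.*

The proof is in Appendix A.

Call the frequencies $\nu_1,\dots,\nu_d>0$ *good* if their ratios are rational and the numbers
$$\nu_i,\qquad \nu_i+\nu_j\ \ (i\le j),\qquad|\nu_i-\nu_j|\ \ (i<j)$$
are pairwise distinct. Good vectors are dense, since they include all positive rational vectors outside finitely many hyperplanes.

**Lemma 4.3.** *Let the frequencies be good, with least common period $T$. Let $\xi_i=\cos(\nu_it+\phi_i)$, where $\phi_1,\dots,\phi_d,\pi$ are linearly independent over $\mathbb Q$. Then (4.3) holds, and the functions $v_j$, $v_iv_j$ $(i\le j)$ and $\xi_iv_j$ (all $i,j$) are linearly independent.*

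*Proof.* Clearly $v(0)\ne0$. If $\xi(t)=\xi(0)$, then each $\nu_it$ is congruent to $0$ or $-2\phi_i$ modulo $2\pi$. If the second case occurred for some $i$, comparison with any $j\neq i$ would give a nontrivial rational relation among $\phi_i,\phi_j,\pi$. Hence $t\in T\mathbb Z$.

The groups $\{v_j\}$, $\{v_i^2,\xi_iv_i\}$ and $\{v_iv_j,\xi_iv_j,\xi_jv_i\}$ $(i<j)$ have disjoint sets of nonzero frequencies. Within each group, the nonconstant parts are independent by the product-to-sum formulas. ∎

Along this orbit we can write
$$y_i=m_i\xi_i+n_iv_i,\qquad \dot y_i=m_iv_i-n_i\nu_i^2\xi_i,\qquad w_i=(\theta-n_i)\xi_i+\frac{m_i}{\nu_i^2}v_i+k_i,\tag{4.5}$$
with constants $m_i,n_i$.

### 4.3 Dependence on the Hessian

In this subsection and the next, $A=I$ and $G=C^{-1}$.

**Lemma 4.4.** *Suppose that the eigenvalues $\nu_i^2$ of $C(x_0,H)H$ give good frequencies at $H=H_0$, and that each has a nonzero differential in $H$ there. If $C$ does not cycle at $(x_0,H_0)$, then $L=D_HG(x_0,H_0)$ is a multiple of the identity map.*

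*Proof.* Choose coordinates with $G(x_0,H_0)=I$ and $H_0=\operatorname{diag}(\nu_i^2)$. The differential of $\nu_i^2$ is
$$\ell_i(N)=N_{ii}-\nu_i^2L(N)_{ii}.$$
By Lemmas 4.1–4.3, (4.4) holds for some $y\neq0$. It reads $\dot y\cdot L(N)v=w\cdot Nv$. Insert (4.5) and compare the coefficients of $v_i^2$ and $\xi_iv_j$:
$$m_i\ell_i(N)=0,\qquad n_i\big(N_{ij}-\nu_i^2L(N)_{ij}\big)=\theta N_{ij}.$$
Since $\ell_i\ne0$, all $m_i$ vanish. Taking $j=i$ shows that $n_i=0$ if and only if $\theta=0$. As $y\ne0$, every $n_i$ is nonzero. Hence $L(N)_{ij}=s_iN_{ij}$ for some constants $s_i$. These are all equal because $L(N)$ is symmetric. ∎

**Proposition 4.5.** *If $C$ is regular and does not cycle, then $G(x,H)=s(x)H+K(x)$, where $s\ge0$ and $K\succ0$ are $\mathcal C^1$.*

*Proof.* Fix $x_0$, suppress it from the notation, and choose coordinates with $G(0)=I$. The matrix $\Psi(H)=H^{-1/2}G(H)H^{-1/2}$ has eigenvalues $\nu_i^{-2}$.

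*Step 1: a local formula.* Suppose that $D\Psi(H_0)$ is invertible. Then $\Psi$ is a diffeomorphism on a ball about $H_0$, and the points satisfying the hypotheses of Lemma 4.4 are dense in this ball. By continuity, $DG(H)=s(H)\,\mathrm{Id}$ on the whole ball.

Thus $G_{11}$ depends only on $H_{11}$, and so does its derivative $s(H)$. Likewise $s(H)$ depends only on $H_{22}$. So $s$ is constant, and $G=sH+K$ on the ball.

*Step 2: small Hessians.* Regularity gives $t^2D\Psi(tI)\to-\mathrm{Id}$ as $t\downarrow0$. Step 1 therefore applies along a segment $\{tI:0<t<t_0\}$. The coefficients $s,K$ are locally constant along it, hence constant. Letting $t\to0$ gives $K=I$.

*Step 3: continuation.* Let $\mathcal U$ be the interior of $\{H\in\mathbb S_{++}:G(H)=sH+I\}$. It is nonempty by Step 2. At a point of its closure in $\mathbb S_{++}$, $D\Psi$ equals the derivative of $H\mapsto sI+H^{-1}$, which is invertible. By Step 1, $G$ is affine on a ball about that point. This ball meets $\mathcal U$, so it lies in $\mathcal U$. By connectedness, $\mathcal U=\mathbb S_{++}$.

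Positivity for large $H$ gives $s\ge0$. Finally, $K(x)=G(x,0)$ and $s(x)I=G(x,I)-G(x,0)$ are $\mathcal C^1$. ∎

### 4.4 Dependence on the position

For the preconditioners left by Proposition 4.5, the undamped frozen system conserves an energy. We use case (ii) of Lemma 4.1 to test whether the variation of $s$ and $K$ can change this energy over one period.

**Proposition 4.6.** *Let $G=s(x)H+K(x)$, with $s\ge0$ and $K\succ0$ of class $\mathcal C^1$. If $C$ does not cycle, then $s$ is constant and $K$ is a Killing tensor. If moreover $s>0$, then $K$ is constant.*

The proof is in Appendix B.

### 4.5 The classification

**Theorem 4.7 (Restatement of Theorem 1.1(a)).** *Let $d\ge2$ and $A=I$, and let $C$ be a regular preconditioner. If $C^{-1}=sH+K$ with constant $s\ge0$ and $K\succ0$, or if $C^{-1}=K(x)$ is a Killing tensor, then $C$ is unconditionally stable, with the rate of Theorem 3.1. Otherwise $C$ cycles.*

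*Proof.* Combine Theorem 3.1 with Propositions 4.5 and 4.6. ∎

**Theorem 4.8 (Restatement of Theorem 1.1(b)).** *Let $d\ge2$, $A=a(H)$ and $C=c(H)$, where $a,c:(0,\infty)\to(0,\infty)$ are $\mathcal C^2$ and $\lambda a(\lambda)c(\lambda)$ is constant on no interval. If $a/c$ is affine, then (1.2) converges for all $f\in\mathcal F$, $\varepsilon>0$ and $\gamma\ge0$ with $\gamma\varepsilon\,a(\nabla^2f)\prec4I$. Otherwise $(A,C)$ cycles.*

*Proof.* A positive affine function on $(0,\infty)$ has nonnegative coefficients, so the first claim is Proposition 3.2.

Suppose that $\rho=a/c$ is not affine. Then there is an interval $\Lambda$ on which neither $\rho''$ nor $(\lambda ac)'$ vanishes. We shrink $\Lambda$ below. Choose $H_0=\operatorname{diag}(\lambda_i)$ with $\lambda_i\in\Lambda$ so that the frequencies $\nu_i=(\lambda_ia_ic_i)^{1/2}$ are good, where $a_i=a(\lambda_i)$ and similarly for other functions.

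Let $a_{ij},c_{ij},\rho_{ij}$ be the divided differences at $\lambda_i,\lambda_j$, equal to the derivatives when $i=j$. The maps $A,C$ are $\mathcal C^1$, and the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives
$$A'[N]_{ij}=a_{ij}N_{ij},\qquad C'[N]_{ij}=c_{ij}N_{ij}.$$
By Lemmas 4.1–4.3, it suffices to show that (4.4) forces $y=0$.

Take $N=e_ie_i^T$ in (4.4), and insert (4.5). The functions $\xi_i^2,v_i^2,\xi_iv_i,v_i$ are independent. The coefficients of the first two give
$$m_ia_{ii}=0,\qquad m_i(c_i+\lambda_ic_{ii})=0.$$
Thus $m_i\,(\lambda ac)'(\lambda_i)=0$, and so $m_i=0$.

Next take $N=e_ie_j^T+e_je_i^T$, allowing $i=j$. The coefficient of $\xi_iv_j$ gives
$$\theta=n_i\Big(1+\frac{\lambda_ic_{ij}}{c_j}\Big)-n_j\frac{\lambda_ia_{ij}}{a_j}.$$
Put $n_i=\rho_iP_i$ and $b_{ij}=\rho_i-\lambda_i\rho_{ij}$. The number $b_{ij}$ is the intercept of a secant or tangent of $\rho$, so it is symmetric in $i,j$. Since $a_{ij}=\rho_ic_{ij}+\rho_{ij}c_j$, the last identity becomes
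$$\theta=P_ib_{ij}+(P_i-P_j)\frac{\lambda_ia_{ij}}{c_j}.\tag{4.6}$$
Subtracting the same identity with $i,j$ exchanged gives
$$(P_i-P_j)\Big[b_{ij}+a_{ij}\Big(\frac{\lambda_i}{c_j}+\frac{\lambda_j}{c_i}\Big)\Big]=0.$$
The bracket is continuous in $(\lambda_i,\lambda_j)$ and equals $(\lambda ac)'/c^2$ on the diagonal. So it is nonzero if $\Lambda$ is short enough, and then all $P_i$ have a common value $P$.

Now (4.6) gives $Pb_{11}=Pb_{22}$. The function $\rho-\lambda\rho'$ has derivative $-\lambda\rho''\neq0$ on $\Lambda$, so $b_{11}\ne b_{22}$. Hence $P=0$ and $y=0$. ∎

Thus, among these spectral pairs, convergence for all small dampings is possible only when a combination (3.1) of the mechanical energy and $\mathcal I$ is a Lyapunov function.

## 5 Examples

### 5.1 Powers of the Hessian

Let $A=H^{\beta_1}$ and $C=H^{\beta_2}$, with $\beta_1+\beta_2\ne-1$. By Theorem 4.8, this pair cycles exactly when $\beta_1-\beta_2\notin\{0,1\}$. In particular, $A=I$, $C=H^{-1/2}$ cycles. So does unpreconditioned PDHG, where $A=B=I$ and $C=H$. The proof allows the condition number of the objective to be arbitrarily close to one.

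### 5.2 The order of averaging and preconditioning

The pair $A=I$, $C=(H+I)^{-1}$ averages gradients and then applies a regularized Newton solve. It is unconditionally stable. The pair $A=(H+I)^{-1}$, $C=I$ performs these operations in the opposite order, and it cycles. On quadratic objectives without damping, the two give the same equation for $x$.

### 5.3 Diagonal preconditioners and mirror maps

For $K=\operatorname{diag}(k_i(x))$, condition (2.2) reads $\sum_{i,j}\partial_jk_i\,v_jv_i^2=0$, which forces $K$ to be constant. By Theorem 4.7, every nonconstant regular diagonal preconditioner cycles. This includes the Jacobi choice $(\operatorname{diag}H+I)^{-1}$ and scalar stepsizes such as $(1+\operatorname{tr}H)^{-1}$.

For $K=\nabla^2h$, condition (2.2) says that $\nabla^3h=0$. So $C=(\nabla^2h)^{-1}$ cycles for every nonquadratic $h\in\mathcal C^3(\mathbb R^d)$ with $\nabla^2h\succ0$.

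### 5.4 Large friction

**Corollary 5.1.** *Let $A=I$, and suppose that $C(x,\kappa H)=\kappa^\beta C(x,H)$ for all $\kappa>0$, where $\beta\ne-1$. If $C$ cycles, there is $c_0>0$ with the following property. Whenever $\varepsilon>0$, $\gamma\ge0$ and $\varepsilon\gamma\le c_0$, system (1.2) has a nonconstant periodic orbit for some $f\in\mathcal F$. The same holds for (1.1) with any sufficiently small $\tau$.*

*Proof.* Let $\vartheta^2=\kappa^{1+\beta}$. If $(x,p)$ solves (1.2) for $(f,\varepsilon',\gamma')$, then $\big(x(\vartheta t),\kappa p(\vartheta t)/\vartheta\big)$ solves it for $(\kappa f,\vartheta\varepsilon',\gamma'/\vartheta)$. The algorithm scales in the same way, with $\tau$ replaced by $\tau/\vartheta$. Take $c_0=\varepsilon_0^2$, $\varepsilon'=\varepsilon_0$, $\vartheta=\varepsilon/\varepsilon_0$ and $\gamma'=\vartheta\gamma$. ∎

This applies to unpreconditioned PDHG and to every metric $K(x)$ that is not a Killing tensor. With the standard extrapolation $\omega=1$, no value of $\varepsilon$ makes these methods convergent on all of $\mathcal F$. A tuning valid on all of $\mathcal F$ must keep $\varepsilon\gamma$ away from zero.

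## 6 Discussion

We have shown that few preconditioners are compatible with arbitrarily small damping. With a scalar dual preconditioner, every regular one that is compatible also achieves the accelerated rate in continuous time.

The dimension and regularity hypotheses in Theorem 4.7 are both needed. For $d=1$, the substitution $y=\int G\,dx$ turns (2.1) into a damped oscillator, so no cycles occur. Without regularity, there are further stable choices. One is Newton's choice $G=H$. Another is $G=H+He_1e_1^TH/H_{11}$. For this choice, $(g_1,p_1)$ solves a stable linear system. Each remaining pair $(g_i,p_i)$ solves a stable linear system with the exponentially decaying input $-H_{i1}\dot g_1/H_{11}$.

We have not classified such singular preconditioners, or those that depend on the gradient or on past iterates. We also do not claim that our cycles are attracting, and Corollary 3.3 gives no explicit stepsize. These questions are left for future work.

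## Appendix A. Proof of Lemma 4.2

The variation in the direction $\psi$ starts from zero and satisfies
$$\delta\dot\xi=-C_0\,\delta p+C'[\nabla^2\psi]C_0^{-1}v,\qquad \delta\dot p=A_0H_0\,\delta\xi+A_0\nabla\psi+A'[\nabla^2\psi]H_0\xi.$$
Define the symmetric matrix $S(t)$ so that $-\operatorname{tr}(SN)$ is the sum of the first two terms of (4.4). Differentiating $\dot y\cdot(C_0A_0)^{-1}\delta\xi+y\cdot A_0^{-1}\delta p$ shows that the hypothesis is
$$\int_0^T\big[y\cdot\nabla\psi(\xi)-\operatorname{tr}\big(S\nabla^2\psi(\xi)\big)\big]\,dt=0\quad\text{for all }\psi.\tag{A.1}$$

By (4.3), some neighborhood of $\xi(0)$ meets the orbit only in an embedded arc. Passing to a subarc, we get an interval $\mathcal J\subset(0,T)$ and an open set that the orbit visits exactly at the times in $\mathcal J$. We use only functions supported in this set. For any smooth field $n(t)\perp v(t)$ compactly supported in $\mathcal J$, a tubular neighborhood provides such a function $h$ with $h=0$ and $\nabla h=n$ on the arc.

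Take $\psi=\chi h^2$, with $\chi$ smooth and arbitrary. On the arc, $\nabla\psi=0$ and $\nabla^2\psi=2\chi nn^T$. So (A.1) implies that the quadratic form $S(t)$ vanishes on $v(t)^\perp$. Hence, on $\mathcal J$,
$$S=\tfrac12(wv^T+vw^T),\qquad w=\frac{2Sv}{|v|^2}-\frac{v\cdot Sv}{|v|^4}\,v.$$
Then $\operatorname{tr}(S\nabla^2\psi)=w\cdot\frac d{dt}\nabla\psi(\xi)$, and (A.1) becomes
$$\int_{\mathcal J}(y+\dot w)\cdot\nabla\psi(\xi)\,dt=0.$$
Taking $\psi=h$ shows that $y+\dot w=\theta(t)v$ for a scalar function $\theta$. For general $\psi$ we get $\int_{\mathcal J}\theta\,\frac d{dt}\psi(\xi)\,dt=0$, so $\theta$ is constant.

Since $y=-\Omega^{-2}\ddot y$, integration gives $w=\theta\xi+\Omega^{-2}\dot y+k$. This proves (4.4) on $\mathcal J$. Its left side is analytic in $t$, so it holds for all $t$. ∎

## Appendix B. Proof of Proposition 4.6

Fix $x_0$ and choose coordinates with $K(x_0)=I$. Write $s=s(x_0)$, and let $s'$, $K'$ be the derivatives at $x_0$. For $\nu>0$ with $4s\nu^2<1$, put
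$$T=\frac{2\pi}\nu,\qquad \kappa_j=\frac{j^2\nu^2}{1-sj^2\nu^2}\quad(j=1,2).$$
With $g=\nabla F(\xi)$, the undamped frozen system is
$$p=-\frac d{dt}(\xi+sg),\qquad\dot p=g.\tag{B.1}$$

### B.1 Orbits with two harmonics

Let $z,\zeta\in\mathbb C^d$, with $\operatorname{Re}z$ and $\operatorname{Im}z$ linearly independent. Put
$$\xi^{(1)}=2\operatorname{Re}(ze^{i\nu t}),\qquad\xi^{(2)}=2\operatorname{Re}(\zeta e^{-2i\nu t}),$$
$$\xi=\xi^{(1)}+\eta\,\xi^{(2)},\qquad g=\kappa_1\xi^{(1)}+\eta\,\kappa_2\xi^{(2)}.$$
Since $j^2\nu^2(1+s\kappa_j)=\kappa_j$, we have $-\frac{d^2}{dt^2}(\xi+sg)=g$. We now realize $g$ as a gradient along $\xi$.

The curve $\xi^{(1)}$ is an ellipse. For small $\eta$, let $t_\eta(x)$ be the parameter of the point of $\xi$ nearest to $x$. It is smooth in $(x,\eta)$ on a fixed neighborhood of the ellipse. Let $\chi$ be a cutoff supported there and equal to one near the ellipse. The function $h(t)=\int_0^t\xi^{(2)}\cdot\dot\xi$ is $T$-periodic, by orthogonality of the harmonics. Define
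$$F_\eta(x)=\frac{\kappa_1}2|x|^2+\eta(\kappa_2-\kappa_1)\chi(x)\Big[h(t)+\xi^{(2)}(t)\cdot\big(x-\xi(t)\big)\Big]_{t=t_\eta(x)}.$$
On the curve, the $t$-derivative of the bracket vanishes. Hence $\nabla F_\eta(\xi(t))=g(t)$. Moreover, $F_\eta-F_0\to0$ in $\mathcal C^3$ as $\eta\to0$. So for small $\eta$ we have a $T$-periodic solution $Z$ of (B.1) with objective $F_\eta\in\mathcal F$.

### B.2 The range of $\partial_\psi R$

At $\eta=0$, Lemma 4.2 applies with $H_0=\kappa_1I$ and $\Omega=\nu I$. Identity (4.4) reads $(w-s\dot y)\cdot Nv=0$. Since $v\ne0$, we get $w=s\dot y$, that is,
$$\dot y=-\kappa_1(\theta\xi+k).$$
Averaging over a period gives $k=0$. So the annihilator has dimension at most one, and $\partial_\psi R$ has rank at least $2d-1$. The variational equations depend continuously on $\eta$, so this bound persists for small $\eta$.

Let $E=F+\frac s2|\nabla F|^2+\frac12|p|^2$. Along (4.1) with $\varepsilon=\gamma=0$,
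$$\dot E=-g\cdot\big(G(x_0+r\xi,H)-G(x_0,H)\big)\dot\xi.$$
This vanishes for $r=0$, whatever $F$ is. Integrate over $[0,T]$ and differentiate in the parameters, using $R(0,0)=0$. We obtain
$$\nabla E(Z(0))\cdot\partial_\psi R=0,\qquad \nabla E(Z(0))\cdot\partial_rR=-\mathcal M,$$
where
$$\mathcal M=\int_0^T\big(s'[\xi]\,g\cdot\dot g+g\cdot K'[\xi]\dot\xi\big)\,dt.$$
If $\mathcal M\neq0$, then $\partial_rR$ lies outside the range of $\partial_\psi R$, so $\partial_{(\psi,r)}R$ is onto. The frozen preconditioner is unconditionally stable by Theorem 3.1. By Lemma 4.1(ii), $C$ cycles at $(x_0,\kappa_1I)$ if $\mathcal M\ne0$ for arbitrarily small $\eta$.

### B.3 The Melnikov integral

Extend $s'$, $K'$ and the dot product complex-linearly in each argument. The integrand of $\mathcal M$ is trilinear. Only products of two first harmonics and one second harmonic have nonzero mean. Placing $\zeta$ in each of the three arguments in turn gives
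$$\mathcal M=-4\pi\eta\,\kappa_1\operatorname{Im}Q,$$
$$Q=z\cdot K'[\zeta]z+\Big(\frac{\kappa_2}{\kappa_1}-2\Big)z\cdot K'[z]\zeta+\kappa_1s'[\zeta]\,z\cdot z-\kappa_2s'[z]\,z\cdot\zeta.$$
Since $C$ does not cycle, $\operatorname{Im}Q=0$. Replacing $\zeta$ by $i\zeta$ gives $Q=0$. The admissible vectors $z$ are dense because $d\ge2$. Hence $Q=0$ for all $z,\zeta$ and all small $\nu$.

Using $\kappa_2/\kappa_1=4+3s\kappa_2$, we write $Q=Q_0+\kappa_1Q_1+\kappa_2Q_2$, where
$$Q_0=z\cdot K'[\zeta]z+2z\cdot K'[z]\zeta,\qquad Q_1=s'[\zeta]\,z\cdot z,\qquad Q_2=3s\,z\cdot K'[z]\zeta-s'[z]\,z\cdot\zeta$$
do not depend on $\nu$. Letting $\nu\to0$ gives $Q_0=0$. With $\zeta=z$ real, this is (2.2) at $x_0$.

If $s(x_0)>0$, then $\kappa_2/\kappa_1$ varies with $\nu$, so $Q_1=Q_2=0$. Thus $s'=0$ and $z\cdot K'[z]\zeta=0$. Then $Q_0=0$ gives $K'=0$. If $s(x_0)=0$, then $x_0$ minimizes $s$, and again $s'=0$.

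Since $x_0$ was arbitrary, $s$ is constant, $K$ is a Killing tensor, and $K$ is constant when $s>0$. ∎
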